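\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Random DNFs Are Easier to Learn Under Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a random DNF formula with $s$ terms of width $k$ can be learned from random examples in time $(ns/\epsilon)^{O(\sqrt{k})}$, under any input distribution that is fixed before the formula is drawn. For uniformly random formulas of polynomial size this gives $n^{O(\sqrt{\log n})}$. The best previous bound was the worst-case bound $n^{O(\log n)}$. The running time becomes polynomial if each input bit keeps an inverse-polynomial amount of randomness given the other bits. In particular, it is polynomial for every distribution once its bits are flipped with an inverse-polynomial probability.
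\end{abstract}

\section{Introduction}

Learning DNF formulas is one of the oldest problems in learning theory. Formulas of width $k$ on $n$ variables can be learned in time $n^{O(k)}$ by going over all possible terms \cite{valiant}. For polynomial-size formulas of logarithmic width, the resulting bound $n^{O(\log n)}$ is optimal among statistical query algorithms \cite{bfjkmr}. Aizenstein and Pitt \cite{ap} raised the question of whether \emph{random} formulas are easier, and a line of work ending with Sellie \cite{sellie09} gave a polynomial-time algorithm for them. That algorithm, however, is for the uniform distribution on the inputs. For general distributions it was open, as far as we know, whether random formulas can be learned any faster than worst-case ones.

We show that they can. For every input distribution, a uniformly random formula of polynomial size is learnable in time $n^{O(\sqrt{\log n})}$. The algorithm knows nothing about the distribution and makes no queries. We also show that polynomial-time learning does not need uniform, or even independent, input bits. It is enough that no bit is predictable from the others up to a super-polynomially small error. We do not obtain polynomial time for all distributions, and that question stays open.

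Our setting comes from the work of Daniely, Srebro and Vardi \cite{dsv} on random neural networks. They fix an arbitrary distribution, draw the target afterwards, and replace each of its units by a simple stand-in. The composed stand-ins form a \emph{shadow network}, which lies in a known space of functions and can be learned by a linear method. The error is controlled through the covariance function of a random unit. Part of our proof resembles this construction, and we borrow its name. We cut each term into $\sqrt{k}$ blocks of $\sqrt{k}$ literals, and replace each block by a \emph{shadow}, a function of small norm in the space defined by the covariance of the random formula.

Unlike a neuron, a block need not have a good shadow. The main new observation is that this failure can be used. Wherever the shadow is poor, convex duality provides a \emph{probe}: a signed weighting of the sample that is nonnegative on the block and almost uncorrelated with an independent random formula. A probe cancels all the terms except the one that the block came from, and the remaining literals of that term can then be tested one at a time. Trying the probes of all blocks costs $n^{O(\sqrt k)}$. Learning products of $\sqrt k$ shadows costs about the same.

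\subsection{Results}

A \emph{term distribution of width $k$} is a distribution $\Tcal$ over conjunctions of at most $k\le n$ literals on $\cube$. A \emph{random formula} is
\[
f=T_1\vee\dots\vee T_s,\qquad T_1,\dots,T_s\sim\Tcal \text{ independently}.
\]
We call $\Tcal$ \emph{explicit} if, in time $\mathrm{poly}(n)$, one can sample from it and compute the rational numbers
\[
p(x,x')=\Pr_{T\sim\Tcal}\left(T(x)=T(x')=1\right).
\]
The main example is the \emph{uniform model}, in which a term has $k$ distinct random variables with random signs. There $p(x,x')=2^{-k}\binom{a}{k}/\binom{n}{k}$, where $a=a(x,x')$ is the number of coordinates on which $x$ and $x'$ agree. Uniformly random monotone terms are explicit as well.

The learner is given $\Tcal$, $s$, an accuracy $\epsilon\le\frac12$, and independent examples $(x,f(x))$ with $x\sim\Dcal$. The distribution $\Dcal$ is unknown and does not depend on $f$. We say that the learner \emph{has error $\epsilon$ under $\Dcal$} if its output $h$ satisfies
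\[
\E_f\,\E_h\Pr_{x\sim\Dcal}\left(h(x)\ne f(x)\right)\le\epsilon .
\]
Here $\E_h$ averages over the examples and the coins of the learner.

\begin{theorem}\label{thm:main}
For every explicit term distribution of width $k$ and every integer $1\le q\le k$, there is a learner that uses $(ns/\epsilon)^{O(q)}$ examples, runs in time
\[
n^{O(k/q)}\cdot (ns/\epsilon)^{O(q)},
\]
and has error $\epsilon$ under every distribution on $\cube$. For $q=\lceil\sqrt k\,\rceil$ the running time is $(ns/\epsilon)^{O(\sqrt k)}$.
\end{theorem}

In the uniform model, $\Pr_f(f(x)=1)\le s2^{-k}$ for every $x$. So the constant $0$ has error $\epsilon$ unless $k\le\log_2(s/\epsilon)$. Taking $q$ to be about $\sqrt k$, or a large constant, gives the following.

\begin{corollary}
Fix $c\ge1$ and let $s,1/\epsilon\le n^c$. In the uniform model, for any $k$, error $\epsilon$ can be achieved under every distribution in time $n^{O(\sqrt{\log n})}$. For every constant $\delta>0$, it can also be achieved with polynomially many examples in time $n^{\delta\log n+O(1)}$.
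\end{corollary}

We say that $\Dcal$ is \emph{$\gamma$-unpredictable} if it has full support and each bit, conditioned on any values of all the other bits, takes each of its two values with probability at least $\gamma$. Markov random fields of bounded width have this property with a constant $\gamma$, whether or not they mix. If we start from an arbitrary distribution and flip each bit independently with probability $\gamma\le\frac12$, the result is $\gamma$-unpredictable.

\begin{theorem}\label{thm:poly}
Fix $c\ge1$ and let $s,1/\epsilon,1/\gamma\le n^c$. In the uniform model, for any $k$, there is a learner that runs in time $n^{O(c^2)}$, outputs a DNF formula, and has error $\epsilon$ under every $\gamma$-unpredictable distribution.
\end{theorem}

For example, every distribution is within total variation distance $n^{-100}$ of one under which random polynomial-size formulas are learnable in polynomial time.

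\subsection{Related work}

\paragraph{Learning DNF formulas efficiently.}
Under the uniform distribution, Jackson and Servedio \cite{js} learned random formulas with a limited number of terms. Jackson, Lee, Servedio and Wan \cite{jlsw} and Sellie \cite{sellie08} handled random monotone formulas of any polynomial size, and Sellie \cite{sellie09} removed monotonicity. These are the results closest to ours. The idea that a few literals of a term single it out from the other terms comes from these works, where it is implemented with low-order statistics of the uniform distribution. Our probes replace those statistics. Sellie recovers the formula exactly, which is impossible under an arbitrary distribution. We aim only at prediction.

For worst-case formulas, Klivans and Servedio \cite{ks} gave a distribution-free algorithm based on polynomial threshold functions. It cannot improve on $n^{O(k)}$ when $s=2^{k}$, since a parity of $k$ bits is such a formula. Polynomial time is possible under product distributions with randomly perturbed biases \cite{kst,feldman}. That kind of smoothing keeps the bits independent, while Theorem \ref{thm:poly} allows them to be strongly dependent. Low-degree learning was recently extended to some dependent distributions \cite{cgmv}, with quasi-polynomial running times. Nanashima \cite{nanashima} and Karchmer \cite{karchmer} studied general frameworks for learning random targets. Karchmer allows arbitrary input distributions and learns some distributions over DNF formulas using low-cost communication protocols. To our knowledge these do not include the uniform model.

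Besides the setting of \cite{dsv}, we use several known ideas. The kernel below is the analogue of the dual activation of \cite{dfs}. One-sided approximation and its dual witnesses appear in \cite{kt,bt}. Choosing sample weights by a kernel quadratic program is the method of kernel mean matching \cite{kmm}.

\paragraph{Hardness of learning DNF formulas.}
Worst-case formulas cannot be learned in polynomial time, assuming that random $K$-SAT is hard to refute \cite{dss} or that local pseudorandom generators with polynomial stretch exist \cite{dv21}. Angluin, Eisenstat, Kontorovich and Reyzin \cite{aekr} proved a super-polynomial statistical query lower bound for random formulas, with an input distribution that is chosen to fit the formula. Our distribution is chosen first. The same distinction separates the negative result of \cite{dv20} for random networks from the positive result of \cite{dsv}.

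\section{Proofs of Theorems \ref{thm:main} and \ref{thm:poly}}

\subsection{Notation}

A literal $\lambda$ is one of the $2n$ functions $x_i$ and $1-x_i$, and $\bar\lambda=1-\lambda$. We identify a subset of $\cube$ with its indicator, and write $t_+=\max(t,0)$. We let $f_{-j}$ be the disjunction of all the terms except $T_j$, so that
\begin{equation}\label{eq:split}
f=f_{-j}+T_j\,(1-f_{-j}).
\end{equation}
The list of the $N$ unlabeled sample points is denoted by $X$, and $\Eh$ is the average over $X$. Repeated points count as different elements of $X$. Note that $X,T_1,\dots,T_s$ are independent.

Let $\ell=\lceil k/q\rceil$. A \emph{block} is a conjunction of at most $\ell$ literals. There are at most $(2n+1)^\ell$ blocks. Using a fixed order on the literals, we write every term as a product of exactly $q$ blocks, some of which may be the empty conjunction. We call them the blocks of that term.

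We may assume that $1/\epsilon$ is an integer, and we set
\begin{equation}\label{eq:params}
M=\frac{40s}{\epsilon},\qquad \theta=\frac{\epsilon}{40sq},\qquad \tau=\frac{\epsilon}{160nMq},\qquad \eta=\frac{\tau\epsilon}{20nsq},\qquad R=s\left(\frac4\eta\right)^q .
\end{equation}
Thus $M,1/\theta,1/\tau$ and $1/\eta$ are polynomial in $ns/\epsilon$, and $R=(ns/\epsilon)^{O(q)}$.

\subsection{Some preliminaries}

Let $F$ be a random formula with $s-1$ terms, and let $\lambda$ be an independent uniform literal. For $x\in\cube$, let $\phi(x)$ be the random variable $F(x)\bar\lambda(x)$. We view it as a vector in the $L^2$ space of $(F,\lambda)$, so $\|\phi(x)\|\le1$. Write $p(x)=p(x,x)$. By inclusion--exclusion,
\[
\inner{\phi(x),\phi(x')}=\frac{a(x,x')}{2n}\Big[1-(1-p(x))^{s-1}-(1-p(x'))^{s-1}+\big(1-p(x)-p(x')+p(x,x')\big)^{s-1}\Big].
\]
So this kernel can be computed in polynomial time. The same holds for its $q$-th power, which is the kernel of $\phi^{\otimes q}$. The algorithm accesses $\phi$ only through these kernels. By the definition of $\phi$, every $\psi:X\to\mathbb{R}$ satisfies
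\begin{equation}\label{eq:variance}
\big\|\Eh[\psi\phi]\big\|^2=\frac1{2n}\sum_{\lambda}\E_F\left(\Eh[\psi F\bar\lambda]\right)^2 .
\end{equation}

We use two standard facts. First, a feasible convex quadratic program with rational data whose value is bounded below has a minimizer, and one can be found exactly in polynomial time \cite{ktk}. Second, if a learner always outputs a member of a fixed class of size at most $2^b$, then Hoeffding's lemma gives
\begin{equation}\label{eq:occam}
\E\Pr_{x\sim\Dcal}(h(x)\neq f(x))\le \E\,\Eh\left[1_{h\ne f}\right]+\sqrt{b/N}.
\end{equation}

\subsection{Some technical lemmas}

The first lemma is a form of the perceptron argument \cite{novikoff}. We use it to keep the hypothesis short.

\begin{lemma}\label{lem:round}
Let $\Phi$ be $\phi$ or $\phi^{\otimes q}$, and let $g=\inner{w,\Phi(\cdot)}$. Given the values of $g$ on $X$, one can find a function
\[
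\tilde g=\frac14\sum_{i=1}^{m}\pm\inner{\Phi(z_i),\Phi(\cdot)},\qquad z_i\in X,\quad m\le16\|w\|^2,
\]
with $|g-\tilde g|\le\frac14$ on $X$, in time polynomial in $n,s,N$ and $\|w\|$. If $\|w\|\le\frac14$ then $\tilde g=0$.
\end{lemma}
\begin{proof}
Start from $\tilde w=0$. While some $z\in X$ has $|\inner{w-\tilde w,\Phi(z)}|>\frac14$, add $\pm\frac14\Phi(z)$ to $\tilde w$, using the sign of that inner product. Each step lowers $\|w-\tilde w\|^2$ by at least $\frac18-\frac1{16}=\frac1{16}$. If $\|w\|\le\frac14$, no step is made.
\end{proof}

We call $\tilde g$ the \emph{rounding} of $g$. The next lemma is the core of the paper. It says that every sample point of a block is served by a shadow or by a probe.

\begin{lemma}\label{lem:dual}
Given $X$ and a block $A$, one can compute in polynomial time a \emph{shadow} $g_A=\inner{w_A,\phi(\cdot)}$ and a \emph{probe} $\psi_A:X\to\mathbb{R}$ such that:
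\begin{enumerate}
\item $\|w_A\|\le1/\eta$ and $\|\Eh[\psi_A\phi]\|\le\eta$.
\item If $x\in X$ and $A(x)=0$, then $g_A(x)=0$.
\item If $x\in X$ and $A(x)=1$, then $g_A(x)\ge0$, $\psi_A(x)\ge0$ and $g_A(x)+\psi_A(x)\ge1$.
\item If $\psi:X\to\mathbb{R}$ is at least $1$ on $X\cap A$, then $\|w_A\|\le\eta^{-2}\|\Eh[\psi\phi]\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi_A$ minimize
\[
J(\psi)=\eta^{-2}\big\|\Eh[\psi\phi]\big\|^2+\Eh\left[A\cdot(1-\psi)_+^2\right]
\]
subject to $\psi\ge0$ on $X\cap A$. There is no constraint outside $A$. After introducing slack variables for $(1-\psi)_+$, this is a convex quadratic program. Put $w_A=\eta^{-2}\,\Eh[\psi_A\phi]$.

Item 1 follows from $J(\psi_A)\le J(0)\le1$. A function $\psi$ as in item 4 is feasible and has $J(\psi)=\eta^{-2}\|\Eh[\psi\phi]\|^2$. Hence $\|\Eh[\psi_A\phi]\|\le\|\Eh[\psi\phi]\|$, which is item 4.

The function $J$ is differentiable, and its partial derivative at $\psi_A$ in the coordinate $x$ equals
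\[
\frac2N\Big(g_A(x)-A(x)\,(1-\psi_A(x))_+\Big).
\]
If $A(x)=0$, the coordinate is unconstrained, so the derivative is zero. This is item 2. If $A(x)=1$, we may increase the coordinate, so the derivative is nonnegative. Thus $g_A(x)\ge(1-\psi_A(x))_+$, which together with feasibility gives item 3.
\end{proof}

\subsection{Defining a shadow formula}

For a block $A$, let $\tilde g_A$ be the rounding of $g_A$, and define
\[
V_A=\{x\in\cube:\tilde g_A(x)<\tfrac12\}.
\]
This is the region where the shadow is too small to be useful. By Lemma \ref{lem:dual}, every $x\in X\cap A$ satisfies
\begin{equation}\label{eq:dichotomy}
x\in V_A\ \Rightarrow\ \psi_A(x)\ge\tfrac14,\qquad\qquad x\notin V_A\ \Rightarrow\ g_A(x)\ge\tfrac14 .
\end{equation}
The objects $g_A,\psi_A$ and $V_A$ are computed without looking at the labels, so they are independent of $f$.

Let $A_{j,1},\dots,A_{j,q}$ be the blocks of $T_j$. The \emph{shadow formula} is
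\[
G^*=\sum_{j=1}^s\prod_{r=1}^q 4g_{A_{j,r}} .
\]
We say that $x\in X$ is \emph{exposed} if $T_j(x)=1$ and $x\in V_{A_{j,r}}$ for some $j$ and $r$. Let $U$ be the set of exposed points. Both $G^*$ and $U$ are used only in the analysis.

\begin{lemma}\label{lem:shadow}
We have $G^*=\inner{u^*,\phi(\cdot)^{\otimes q}}$ with $\|u^*\|\le R$. Moreover, $G^*\ge0$ on $X$, $G^*=0$ on the negative examples, and $G^*\ge1$ on the positive examples that are not exposed.
\end{lemma}
\begin{proof}
Take $u^*=\sum_j\bigotimes_r4w_{A_{j,r}}$. Its norm is at most $s(4/\eta)^q=R$. All shadows are nonnegative on $X$, and hence so is each of the $s$ products. At a negative example every term has a false block, whose shadow vanishes there. If $T_j(x)=1$ and $x$ is not exposed, then by (\ref{eq:dichotomy}) every factor of the $j$-th product is at least $1$.
\end{proof}

\subsection{Covering the exposed points}\label{sec:cover}

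We now build a hypothesis $h_0$ that accepts almost all exposed points and almost no negative examples. For a term $T$, a block $A$ of $T$ and a literal $\lambda$, define
\[
B_{T,A,\lambda}=T\cdot V_A\cdot\bar\lambda .
\]
The first two steps of the algorithm are as follows.

\begin{description}
\item[Step 1 (probing).] For every block $A$, let $H_A$ be the conjunction of all literals $\lambda$ with $\Eh[\psi_Af\bar\lambda]\le\tau$. Go over the blocks in any order. Keep $H_A$ if it rejects every negative example and accepts at least $\theta N$ examples that no previously kept conjunction accepts.
\item[Step 2 (decoys).] Draw fresh independent terms $T'_1,\dots,T'_M\sim\Tcal$. For every $i$, every block $A$ of $T'_i$ and every literal $\lambda$, keep $B_{T'_i,A,\lambda}$ if $\Eh[B_{T'_i,A,\lambda}(1-f)]\le8\tau$.
\end{description}
Let $h_0$ be the disjunction of everything that was kept.

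We first show that the probe of a true block cancels the other terms. Let $\Gcal$ be the event that
\[
\left|\Eh[\psi_Af_{-j}\bar\lambda]\right|\le\tau\qquad\text{for every $j$, every block $A$ of $T_j$ and every literal $\lambda$.}
\]

\begin{lemma}\label{lem:noise}
$\Pr(\Gcal)\ge1-\epsilon/10$.
\end{lemma}
\begin{proof}
Fix $j$ and condition on $X$ and $T_j$. This determines the blocks of $T_j$ and their probes, while $f_{-j}$ is still distributed as $F$. For each such block $A$, (\ref{eq:variance}) and Lemma \ref{lem:dual} give
\[
\sum_\lambda\E\left(\Eh[\psi_Af_{-j}\bar\lambda]\right)^2\le2n\eta^2 .
\]
By Markov's inequality and a union bound, $\Gcal$ fails with probability at most $2nsq\,\eta^2/\tau^2\le\epsilon/10$.
\end{proof}

\begin{lemma}\label{lem:hull}
Assume that $\Gcal$ holds, and let $A$ be a block of $T_j$. Then $H_A\le T_j$. Furthermore, every literal $\lambda$ of $H_A$ satisfies
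\[
\Eh\left[B_{T_j,A,\lambda}\,(1-f_{-j})\right]\le8\tau .
\]
\end{lemma}
\begin{proof}
By (\ref{eq:split}), for every literal $\lambda$,
\[
\Eh[\psi_Af\bar\lambda]=\Eh[\psi_Af_{-j}\bar\lambda]+\Eh\left[\psi_AT_j(1-f_{-j})\bar\lambda\right].
\]
The first summand is at most $\tau$ in absolute value. If $\lambda$ is a literal of $T_j$, then $T_j\bar\lambda=0$ and the second summand vanishes. So $\lambda$ is a literal of $H_A$, and hence $H_A\le T_j$.

Now let $\lambda$ be any literal of $H_A$. Then the second summand is at most $2\tau$. Since $T_j\le A$, Lemma \ref{lem:dual} and (\ref{eq:dichotomy}) give $\psi_AT_j\ge\frac14T_jV_A$ on $X$. The bound follows.
\end{proof}

The conjunction $H_A$ may still miss a large part of $T_j$, because a probe does not see points that are also accepted by other terms. By Lemma \ref{lem:hull}, a missed point of $T_j\cap V_A$ lies in a set that would be almost free of negative examples even without $T_j$. A fresh term is just as likely as $T_j$ to produce such a set. This is the purpose of Step 2.

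\begin{lemma}\label{lem:cover}
We always have $\Eh[h_0(1-f)]\le\epsilon/10$. In addition,
\[
\E\left[1_\Gcal\cdot\Eh[U(1-h_0)]\right]\le\epsilon/20 .
\]
\end{lemma}
\begin{proof}
The conjunctions kept in Step 1 accept no negative example. Step 2 keeps at most $2nMq$ sets. Therefore $\Eh[h_0(1-f)]\le2nMq\cdot8\tau=\epsilon/10$.

For the second bound, we split the exposed points into two kinds. The first kind are those accepted by $H_{A_{j,r}}$ for some $j$ and $r$. On $\Gcal$, each of these $sq$ conjunctions rejects all negative examples, by Lemma \ref{lem:hull}. So it is either kept, or it accepts fewer than $\theta N$ examples outside $h_0$. The points of the first kind therefore contribute at most $sq\theta=\epsilon/40$.

To handle the other points, say that a term $T$ is a \emph{$j$-witness} for $x\in X$ if there are a block $A$ of $T$ and a literal $\lambda$ with
\[
B_{T,A,\lambda}(x)=1\qquad\text{and}\qquad\Eh\left[B_{T,A,\lambda}(1-f_{-j})\right]\le8\tau .
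\]

\begin{claim}
Assume that $\Gcal$ holds. Let $x$ be an exposed point that is not of the first kind and has $h_0(x)=0$. Then for some $j$, the term $T_j$ is a $j$-witness for $x$ and none of $T'_1,\dots,T'_M$ is.
\end{claim}
\begin{proof}
Choose $j$ and a block $A$ of $T_j$ with $T_j(x)=1$ and $x\in V_A$. Since $H_A(x)=0$, some literal $\lambda$ of $H_A$ is false at $x$. Then $B_{T_j,A,\lambda}(x)=1$, and $T_j$ is a $j$-witness by Lemma \ref{lem:hull}. Suppose that some $T'_i$ were a $j$-witness too. As $1-f\le1-f_{-j}$, the corresponding set would be kept in Step 2, and we would have $h_0(x)=1$.
\end{proof}

Fix $j$, condition on $X$ and $f_{-j}$, and fix $x\in X$. Being a $j$-witness for $x$ is now a fixed property of a term, and $T_j,T'_1,\dots,T'_M$ are i.i.d. By symmetry, the probability that $T_j$ is the only one of them with this property is at most $\frac1{M+1}$. Summing over $j$ and averaging over $x$, the remaining points contribute at most $\frac{s}{M+1}\le\epsilon/40$ in expectation.
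\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:main}}

The last step learns the shadow formula on the examples that $h_0$ leaves.

\begin{description}
\item[Step 3 (fitting).] For a vector $u$, write $G_u=\inner{u,\phi(\cdot)^{\otimes q}}$ and
\[
L(u)=\Eh\Big[(1-f)\,(G_u)_++f\,(1-h_0)\,(1-G_u)_+\Big].
\]
Find $u$ that minimizes $L(u)+\frac{\epsilon}{40R^2}\|u\|^2$. Let $\tilde G$ be the rounding of $G_u$, and output $h=h_0\vee1_{\tilde G\ge1/2}$.
\end{description}
The minimizer lies in the span of the vectors $\phi(x)^{\otimes q}$ for $x\in X$. So this is again a convex quadratic program with $O(N)$ variables.

\begin{lemma}\label{lem:train}
$\E\,\Eh[1_{h\ne f}]\le\epsilon/2$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:shadow} gives $L(u^*)\le\Eh[U(1-h_0)]$ and $\|u^*\|\le R$. Hence
\[
L(u)\le\Eh[U(1-h_0)]+\epsilon/40 .
\]
Consider an example $x$ with $h(x)\ne f(x)$. If $h_0(x)=1$, then $x$ is a negative example accepted by $h_0$. Otherwise, either $f(x)=0$ and $G_u(x)\ge\frac14$, or $f(x)=1$ and $G_u(x)\le\frac34$. In both of these cases the loss at $x$ is at least $\frac14$. Thus
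\[
\Eh[1_{h\neq f}]\le\Eh[h_0(1-f)]+4\,\Eh[U(1-h_0)]+\epsilon/10 .
\]
We use this bound on $\Gcal$ and the bound $1$ outside $\Gcal$. By Lemmas \ref{lem:noise} and \ref{lem:cover}, the expectation is at most $\frac\epsilon{10}+\frac\epsilon{10}+\frac{4\epsilon}{20}+\frac\epsilon{10}=\frac\epsilon2$.
\end{proof}

It remains to bound the length of $h$. Step 1 keeps at most $1/\theta$ conjunctions. Step 2 keeps at most $2nMq$ sets, each described by a conjunction and at most $16/\eta^2$ signed points of $\cube$. Comparing the objective in Step 3 with its value at $0$ gives $\|u\|^2\le40R^2/\epsilon$, so $\tilde G$ is described by at most $640R^2/\epsilon$ signed points. Therefore $h$ belongs to a fixed class of size at most $2^b$, where
\[
b=O\left(n\left(\frac1\theta+\frac{nMq}{\eta^2}+\frac{R^2}\epsilon\right)\right)=(ns/\epsilon)^{O(q)} .
\]
This class does not depend on $N$. Take $N=\lceil4b/\epsilon^2\rceil$. By (\ref{eq:occam}) and Lemma \ref{lem:train}, the learner has error $\epsilon$. It spends time polynomial in $N$ on each of at most $(2n+1)^\ell=n^{O(k/q)}$ blocks, and time polynomial in $N$ on Steps 2 and 3. This proves Theorem \ref{thm:main}. \qed

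\subsection{Bounds on the shadows under unpredictable distributions}

We turn to Theorem \ref{thm:poly} and work in the uniform model. Here $\ell$ is a constant that we choose later. We show that blocks of this constant width already have negligible shadows, so that every positive example is exposed. We write $C_\ell$ for constants that depend only on $\ell$.

\begin{lemma}\label{lem:depend}
Let $2\le\ell\le k$ and $k\ell\le n/2$. Fix a set $S$ of $\ell$ coordinates and a point $x$, and let $Q$ be the subcube of points that agree with $x$ outside $S$. The probability that the restriction of $F$ to $Q$ depends on at least $\ell-1$ variables is at most $C_\ell(k/n)^{\ell-1}$.
\end{lemma}
\begin{proof}
Call a term \emph{live} if $x$ satisfies all of its literals outside $S$. Terms that are not live vanish on $Q$. Call a term \emph{full} if it is live and has no variable in $S$. A full term makes $F$ constant on $Q$. A random term is full with probability at least $(1-k\ell/n)2^{-k}\ge2^{-k-1}$. For $I\subseteq S$, it is live and contains all the variables of $I$ with probability at most $(k/n)^{|I|}2^{\ell-k}$.

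Suppose that the restriction depends on all the variables in $S'\subset S$, where $|S'|=\ell-1$. Then no term is full, and each variable of $S'$ appears in a live term. So there are a partition of $S'$ into $m\le\ell-1$ nonempty parts, and $m$ live terms with distinct indices that contain the respective parts. Put $t=s2^{-k}$. For a fixed $S'$ and partition, take a union bound over the $m$ indices, and use that none of the other $s-1-m$ terms is full. The probability is at most
\[
\left(s2^{\ell-k}\right)^m(k/n)^{\ell-1}\exp\left(-(s-\ell)2^{-k-1}\right)\le2^{\ell^2}e^{\ell}\cdot t^me^{-t/2}\cdot(k/n)^{\ell-1}.
\]
Both $\sup_{t\ge0}t^me^{-t/2}$ and the number of choices of $S'$ and the partition are bounded in terms of $\ell$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\ell$ and $k$ be as in Lemma \ref{lem:depend}, and let $\Dcal$ be $\gamma$-unpredictable. For every conjunction $A$ of $\ell$ literals on distinct variables,
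\[
\Pr_X\left(V_A\ne\cube\right)\le\frac{16}{\eta^4}\left(C_\ell(k/n)^{\ell-1}+\frac{\gamma^{-2\ell}}N\right).
\]
\end{lemma}
\begin{proof}
Let $S$ be the set of variables of $A$. Let $\chi(x)=1$ if $x$ violates an even number of literals of $A$, and $\chi(x)=-1$ otherwise. Define
\[
\psi(x)=\frac{\chi(x)}{\Dcal(x_S\mid x_{[n]\setminus S})}.
\]
The learner cannot compute $\psi$, but item 4 of Lemma \ref{lem:dual} only needs it to exist. We have $\psi\ge1$ on $A$. The conditional probability of a bit given some of the other bits is an average of its conditional probabilities given all of them, so it is at least $\gamma$. By the chain rule, $|\psi|\le\gamma^{-\ell}$.

Let $Q(x)$ be the subcube of points that agree with $x$ outside $S$. For any $F$ and $\lambda$,
\[
\E_{x\sim\Dcal}\left[\psi(x)F(x)\bar\lambda(x)\right]=\E_{x\sim\Dcal}\sum_{y\in Q(x)}\chi(y)F(y)\bar\lambda(y).
\]
The inner sum is at most $2^\ell$ in absolute value. It vanishes unless $F\bar\lambda$ depends on all $\ell$ variables of $Q(x)$, and in that case $F$ depends on at least $\ell-1$ of them. Square, apply Jensen's inequality, and average over $F$ and $\lambda$. Lemma \ref{lem:depend} then gives $\|\E_\Dcal[\psi\phi]\|^2\le C_\ell(k/n)^{\ell-1}$, after absorbing $4^\ell$ into $C_\ell$.

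The vector $\Eh[\psi\phi]$ is an average of $N$ i.i.d.\ vectors of norm at most $\gamma^{-\ell}$. Hence
\[
\E_X\big\|\Eh[\psi\phi]\big\|^2\le C_\ell(k/n)^{\ell-1}+\gamma^{-2\ell}/N .
\]
If $\|\Eh[\psi\phi]\|\le\eta^2/4$, then $\|w_A\|\le\frac14$ by Lemma \ref{lem:dual}. In that case $\tilde g_A=0$ by Lemma \ref{lem:round}, and so $V_A=\cube$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We may assume that $n$ exceeds a constant depending on $c$. We may also assume that $k\le\log_2(s/\epsilon)\le2c\log_2n$, since otherwise the constant $0$ has error $\epsilon$.

Use the parameters (\ref{eq:params}) with $q=1$. Then $M$ and $1/\eta$ are $n^{O(c)}$, and they do not depend on $\ell$. So we can fix $\ell=O(c)$ such that, for large $n$,
\[
(s+M)\cdot\frac{16}{\eta^4}\cdot C_\ell(k/n)^{\ell-1}\le\frac\epsilon{20}.
\]
If $k<\ell$, run the $n^{O(k)}\cdot\mathrm{poly}(1/\epsilon)$-time algorithm of \cite{valiant}.

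Otherwise, give every term a single block, made of its first $\ell$ literals. Section \ref{sec:cover} used only that a term has $q$ blocks, that they are determined by the term, and that the term implies each of them. Hence Lemmas \ref{lem:noise}--\ref{lem:cover} still hold. Run Steps 1 and 2. If the block $A$ of some decoy has $V_A\neq\cube$, output $0$. If not, output $h_0$, which is then a DNF formula with at most $1/\theta+2nM$ terms.

Take $N=n^{O(c^2)}$ large enough that
\[
(s+M)\cdot\frac{16}{\eta^4}\cdot\frac{\gamma^{-2\ell}}{N}\le\frac{\epsilon}{20}
\]
and that the last summand of (\ref{eq:occam}) is at most $\epsilon/2$ for DNF formulas of this size. The terms and the decoys are independent of $X$. So by Lemma \ref{lem:small}, with probability at least $1-\epsilon/10$, all of their $s+M$ blocks have $V_A=\cube$. On this event the output is $h_0$, and every positive example is exposed. By Lemmas \ref{lem:noise} and \ref{lem:cover}, the expected training error is at most
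\[
\frac\epsilon{10}+\frac\epsilon{10}+\frac\epsilon{10}+\frac\epsilon{20}<\frac\epsilon2 .
\]
By (\ref{eq:occam}), the learner has error $\epsilon$. Its running time is $(2n+1)^\ell\cdot\mathrm{poly}(N)=n^{O(c^2)}$.
\end{proof}

\section{Conclusion and future work}

Random DNF formulas can be learned much faster than by enumerating terms, whatever the input distribution is. The proof never has to understand that distribution. At each sample point, a block either has a useful shadow or a useful probe, and either one is enough to learn from.

The main open question is whether polynomial time is possible under every distribution. By Theorem \ref{thm:poly}, a hard distribution for the uniform model would have to lose its hardness under any inverse-polynomial amount of input noise. Our exponent $\sqrt k$ comes from balancing the number of blocks against the number of shadows in a product. Improving it seems to require a way to find the probes of the true blocks without trying them all.

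It would also be interesting to (i) tolerate label noise, which our argument does not do because the probes may have large entries, (ii) remove the assumption that the term distribution is known, and (iii) treat random decision trees, whose terms are not independent.

\end{document}
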